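# The Worst-Case Sample Complexity of Gaussian Mixed Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## 1) Introduction

Mixed ancestral graphs (MAGs, also called maximal ancestral graphs) describe the conditional independence relations that survive when some variables of a directed acyclic graph (DAG) are hidden and others are conditioned on. Richardson and Spirtes (1999, 2002) gave MAGs a linear parameterization. They showed that the resulting Gaussian model is a curved exponential family whose dimension $d$ is the number of vertices plus the number of edges, and they used $d$ as the measure of complexity in the BIC score. In these respects a MAG behaves like a DAG or an undirected graph.

For those simpler graphs, the dimension is also known to govern estimation in finite samples. To estimate a Gaussian distribution on a known undirected graph within total variation distance $\varepsilon$, a sample of order $d/\varepsilon^2$ is necessary and sufficient, with no assumption on the parameter values (Devroye *et al.* 2020). For a known DAG, Bhattacharyya *et al.* (2022), following Dasgupta (1997), proved the same upper bound up to a logarithmic factor, which we will see can be removed. It is natural to expect that the dimension theorem for MAGs can be strengthened in the same way.

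We show that it cannot, and we determine by how much it fails. Suppose there are $k$ variables and $n$ observations, and $2k\le d\le k(k+1)/2$. Among MAGs of dimension at most $d$ and depth at most $h$, the largest minimax risk in squared Hellinger distance is, up to absolute constants,

$$\min\Big\{1,\ \frac dn\,\log\Big(2+\min\Big\{h,\frac{k^2}{d}\Big\}\Big)\Big\}.$$

Depth, defined in section 2, measures how far a MAG is from being a chain graph. DAGs and undirected graphs have depth zero.

In particular, there are MAGs with at most $2k$ parameters, and at most 13 edges at each vertex, for which every estimator needs a sample of order $k\log k/\varepsilon^2$. Knowing such a graph is worth only a constant factor: the same order of sample suffices when all we know is that *some* MAG with at most $2k$ parameters is correct.

Like the earlier results, these are statements about the worst case over all parameter values. The hard graph does not depend on $n$, but the hard distributions do. Their covariance matrices have condition number $O(k+n)$. We know of no earlier example of a fixed Gaussian graphical model whose sample complexity exceeds $d/\varepsilon^2$ by an unbounded factor. The nearest analogue is the superlinear VC dimension of neural networks (Maass 1994), which relies on nonlinear units.

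We begin with definitions and some facts about distances. Next we prove the upper bound. We then construct a large, well-separated family of products of sparse matrices, and place it inside a single MAG to obtain the lower bound. We close with an example that compares this MAG with a DAG, with and without latent variables.

## 2) Linear MAGs and Their Depth

A **mixed graph** has directed ($\to$), double-headed ($\leftrightarrow$) and undirected (—) edges, with at most one edge for each pair of vertices. An endpoint of an undirected edge is a **u-vertex**. The graph is **ancestral** if it has no directed cycle, no double-headed edge between a vertex and one of its ancestors, and no arrowhead at a u-vertex.

An ancestral graph is a **MAG** if each non-adjacent pair is m-separated by some set. We need only the following criterion (Richardson and Spirtes 2002, section 4). Call a path **inducing** if each of its interior vertices is both a collider and an ancestor of an endpoint. An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent vertices.

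The **linear model** $\mathcal N(M)$ of a MAG $M$ consists of the zero-mean normal distributions with covariance matrix

$$\Sigma=(I-B)^{-1}(K^{-1}\oplus\Omega)(I-B)^{-T}, \tag{1}$$

where:

- $B_{ij}$ is non-zero only if $j\to i$;
- $K$ is positive definite, is indexed by the u-vertices, and has non-zero off-diagonal entries only at undirected edges;
- $\Omega$, the covariance matrix of the error terms of the other vertices, is positive definite and has non-zero off-diagonal entries only at double-headed edges.

These are exactly the non-singular zero-mean normal distributions that satisfy the independence relations of $M$ (Richardson and Spirtes 2002, section 8). We identify a distribution with its covariance matrix. The **dimension** of $M$ is the number of free parameters in (1), that is, the number of vertices plus the number of edges.

A **blocking** of $M$ is an ordered partition $V_0,V_1,\dots,V_g$ of the vertices such that:

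1. $V_0$ is the (possibly empty) set of u-vertices.
2. Each double-headed edge lies within a block.
3. No directed edge points from a later block to an earlier one.

A blocking always exists, since all vertices outside $V_0$ can be put in $V_1$. The **depth** of $M$ is the least $h$ such that, for some blocking, every directed path within a block has at most $h$ edges. DAGs, undirected graphs, covariance graphs and multivariate regression chain graphs all have depth zero.

## 3) Distances and Risk

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For densities $f$ and $f'$, the **Hellinger distance** $H$ is given by $H^2=1-\int\sqrt{ff'}$. We put $\rho=-\log(1-H^2)$, so that $H^2\le\rho$, and write KL for Kullback–Leibler divergence. The **minimax risk** of a family $\mathcal F$ is

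$$R_n(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbf E\,H^2(\hat f,f),$$

where $\hat f$ is any estimator based on $n$ independent observations from $f$. We abbreviate $R_n(\mathcal N(M))$ to $R_n(M)$.

**Lemma 1:** Let $e^{\ell_1},\dots,e^{\ell_k}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$.

(a) Each $|\ell_i|$ is at most $4\rho(\Sigma,\Sigma')+2$.

(b) If $L\ge1$ and each $|\ell_i|\le L$, then $\rho(\Sigma,\Sigma')$, $\mathrm{KL}(\Sigma,\Sigma')$ and $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|^2$ are within a factor $e^{CL}$ of each other.

Proof. The three quantities are the sums over $i$ of

$$\tfrac12\log\cosh(\ell_i/2),\qquad \tfrac12(e^{-\ell_i}-1+\ell_i),\qquad (e^{\ell_i}-1)^2 .$$

Part (a) follows from $\log\cosh u\ge|u|-\log2$. For (b), each of these terms lies between $e^{-CL}\ell_i^2$ and $e^{CL}\ell_i^2$. ∴

**Lemma 2:** Let $P\ge4$. Suppose that for every $0<\varepsilon\le1$, the family $\mathcal F$ contains $P$ distributions, any two of which satisfy $H^2\ge c_1\varepsilon^2$ and $\mathrm{KL}\le C_1\varepsilon^2$. Then $R_n(\mathcal F)\ge c_2\min\{1,(\log P)/n\}$ for all $n$, where $c_2>0$ depends only on $c_1$ and $C_1$.

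Proof. Take $\varepsilon^2=\min\{1,(\log P)/(4C_1n)\}$. By Fano's inequality (Yu 1997), any rule for identifying one of the $P$ distributions has worst-case error probability at least

$$1-\frac{nC_1\varepsilon^2+\log 2}{\log P}\ge\frac14.$$

Apply this to the rule that picks the distribution nearest to $\hat f$. Whenever that rule errs, $H^2(\hat f,f)\ge c_1\varepsilon^2/4$. ∴

The usual local argument shows that the dimension is always a lower bound.

**Theorem 1:** Every MAG $M$ of dimension $d$ satisfies $R_n(M)\ge c\min\{1,d/n\}$.

Proof. Let $S$ range over the $d$-dimensional space of symmetric matrices that vanish at non-adjacent pairs of distinct vertices. Set the free entries of $B$, $I-K$ and $\Omega-I$ equal to the corresponding entries of $S$. Expanding the inverses in (1) as geometric series gives $\Sigma=I+S$ plus terms of degree at least two.

The Frobenius norm is submultiplicative. So there is an absolute constant $0<c_0\le1/4$ such that the sum of the higher terms is a $\tfrac12$-Lipschitz function of $S$ on $\|S\|\le c_0$. On this ball, $\|\Sigma-\Sigma'\|$ is within a factor 2 of $\|S-S'\|$, and the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

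By comparison of volumes, the unit ball contains $4^d$ points at mutual distance at least $1/4$. Multiply them by $c_0\varepsilon$ and apply Lemmas 1 and 2. ∴

All of our bounds on $R_n$ also hold, after taking square roots, for expected total variation distance. That distance is at most $\sqrt2H$, which transfers the upper bounds. Between zero-mean normal distributions it is at least $\min\{1,\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|\}/100$ (Devroye *et al.* 2020, Lemma 3.5). By Lemma 1 it is therefore at least $cH$, so the proof of Lemma 2 applies to it.

## 4) An Upper Bound for Every MAG

We first bound the number of well-separated points in the image of a polynomial map. Zhang and Kileel (2023) prove a bound of this kind with an extra term that depends on the ambient dimension, which we cannot afford. We avoid that term by combining two standard tools, random hyperplanes (see Plan and Vershynin 2014) and the counting of sign patterns. Warren (1968) showed that $L\ge p$ real polynomials of degree at most $D$ in $p$ variables take at most $(4eDL/p)^p$ sign patterns in $\{-,+\}^L$.

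**Lemma 3:** Let $f$ be a polynomial map of degree at most $D$ from $\mathbb R^p$ to a Euclidean space, with $p,D\ge1$, and let $0<\gamma\le1$. If $P$ points of the image of $f$ lie in a unit ball and are at mutual distance at least $\gamma$, then $\log P\le Cp\log(2D/\gamma)$.

Proof. Center the ball at the origin, and replace each point $y$ by $(1,y)$. Two such vectors span a parallelogram of area at least $\|y-y'\|$, and each has length at most $\sqrt2$. The angle between them is therefore at least $\gamma/2$. A uniformly random hyperplane through the origin separates them with probability at least $\gamma/(2\pi)$.

By the union bound, some $L=p+\lceil(4\pi/\gamma)\log P\rceil$ hyperplanes contain none of the vectors and separate every pair. Composing with $f$ gives $L$ polynomials that take at least $P$ sign patterns. With $z=(\log P)/p$, Warren's theorem gives

$$e^z\le 4eDL/p\le 52eD(1+z)/\gamma .$$

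Since $1+z\le2e^{z/2}$, we obtain $z\le2\log(104eD/\gamma)$. ∴

Fix an ordered partition $V_0,\dots,V_g$ of the variables. Regressing each block on its predecessors gives a unique decomposition $A\Sigma A^T=\Psi$, where $A$ is block lower triangular with identity diagonal blocks and $\Psi=\Psi_0\oplus\dots\oplus\Psi_g$. Put

$$\Phi(\Sigma)=(A,\Psi_0^{-1},\Psi_1,\dots,\Psi_g).$$

A family $\mathcal F$ has **type** $(p,D)$ if, for some ordered partition, $\Phi(\mathcal F)$ lies in the image of a polynomial map on $\mathbb R^p$ of degree at most $D$.

**Lemma 4:** If $M$ has $k$ vertices, dimension $d$ and depth $h$, then $\mathcal N(M)$ has type $(d,2h+1)$. If $M$ has $k$ vertices and dimension at most $d$, then $\mathcal N(M)$ has type $(3d,4\lceil k^2/d\rceil)$.

Proof. Take a blocking that attains the depth. Let $B_{\rm in}$ be the part of $B$ that lies within blocks, and let $Q=(I-B_{\rm in})^{-1}$. Then $A=Q(I-B)$ and $\Psi_0^{-1}=K$, while $\Psi_1,\dots,\Psi_g$ are diagonal blocks of $Q(0\oplus\Omega)Q^T$. The first claim follows from $Q=\sum_{i\le h}B_{\rm in}^i$.

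For the second, list the vertices so that parents precede children. Cut the list into at most $w=\lceil k^2/d\rceil$ intervals of length at most $\lceil d/k\rceil$. Write $B_{\rm in}=B'+B''$, where $B'$ is the part within intervals.

The matrix $Q'=(I-B')^{-1}$ is supported within intervals, on at most $k\lceil d/k\rceil\le2d$ entries. Treat these entries as additional free parameters. Since $(Q'B'')^w=0$,

$$Q=\sum_{i<w}(Q'B'')^iQ' .$$

This has degree at most $2w-1$, so $\Phi$ has degree at most $4w-1$ in at most $3d$ parameters. ∴

**Lemma 5:** Let $\mathcal F$ have type $(p,D)$, let $\Sigma_0$ be positive definite, and let $0<\delta\le1\le j$. Suppose $P$ members of $\mathcal F$ satisfy $\rho(\Sigma_0,\Sigma)\le j\delta^2$, and any two of them satisfy $\rho\ge\delta^2$. Then $\log P\le Cjp\log(2D)$.

Proof. Choose a block lower triangular $L$ with $L\Sigma_0L^T=I$, and let $L_*$ be its block diagonal part. Replacing each $\Sigma$ by $L\Sigma L^T$ preserves $\rho$. It replaces $A$ by $L_*AL^{-1}$ and $\Psi$ by $L_*\Psi L_*^T$, so it acts linearly on $\Phi$ and preserves the type. We may therefore assume $\Sigma_0=I$.

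By Lemma 1(a), the eigenvalues of each of the $P$ matrices lie in $[1/\beta,\beta]$, where $\beta=e^{6j}$. The same is true of $\Psi$, whose blocks are Schur complements of principal submatrices of $\Sigma$. Since $\Psi^{-1/2}A\Sigma^{1/2}$ is orthogonal, $A$ and $A^{-1}$ have operator norm at most $\beta$.

For any two matrices $\Sigma,\Sigma'$ with eigenvalues in this range, use the identity

$$A(\Sigma'-\Sigma)A'^T=(A-A')A'^{-1}\Psi'+(\Psi'-\Psi)+\Psi\big[(A-A')A^{-1}\big]^T .$$

The terms on the right are respectively strictly block lower triangular, block diagonal, and strictly block upper triangular. Hence they are mutually orthogonal. Also, $\Psi_0^{-1}-\Psi_0'^{-1}=\Psi_0^{-1}(\Psi_0'-\Psi_0)\Psi_0'^{-1}$.

It follows that $\|\Phi(\Sigma)-\Phi(\Sigma')\|$ is within a factor $e^{Cj}$ of $\|\Sigma-\Sigma'\|$. By Lemma 1(b), it is then within a factor $e^{Cj}$ of $\rho(\Sigma,\Sigma')^{1/2}$. So the $P$ images lie within $\delta e^{Cj}$ of $\Phi(I)$, and are at mutual distance at least $\delta e^{-Cj}$. Rescale and apply Lemma 3. ∴

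The passage from such local counts to a risk bound is due to Le Cam (1973) and Birgé (1983). Our families are not compact, so we give a direct proof, in the manner of Barron and Cover (1991).

**Lemma 6:** If $\mathcal F$ is a union of $u$ families of type $(p,D)$, then $R_n(\mathcal F)\le C\kappa/n$, where $\kappa=p\log(2D)+\log u$.

Proof. Let $C_1\ge1$ be a constant for which Lemma 5 holds, and put $\delta^2=4C_1\kappa/n$. If $\delta>1$ there is nothing to prove. Otherwise let $\mathcal G$ be a maximal subset of $\mathcal F$ in which any two members satisfy $\rho\ge\delta^2$.

Let $\Sigma_0\in\mathcal F$ be the true distribution, and write $\rho(\Sigma)=\rho(\Sigma_0,\Sigma)$. By Lemma 5, at most $e^{C_1\kappa j}$ members of $\mathcal G$ have $\rho(\Sigma)\le j\delta^2$. Hence $\mathcal G$ is countable, and

$$\sum_{\Sigma\in\mathcal G}e^{-n\rho(\Sigma)/2}\le\sum_{j\ge1}e^{C_1\kappa j-2C_1\kappa(j-1)}\le2e^{C_1\kappa}. \tag{2}$$

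Let $\Lambda(\Sigma)$ be the likelihood ratio of $\Sigma$ to $\Sigma_0$, so that $\mathbf E\sqrt{\Lambda(\Sigma)}=e^{-n\rho(\Sigma)}$. By (2), $\sum_{\mathcal G}\sqrt\Lambda$ is almost surely finite. The likelihood therefore has a maximizer $\hat\Sigma$ in $\mathcal G$, and this is our estimator.

By maximality of $\mathcal G$, some $\Sigma_1\in\mathcal G$ has $\rho(\Sigma_1)<\delta^2$. Lemma 1 then gives $\mathrm{KL}(\Sigma_0,\Sigma_1)\le C\delta^2$. Since $\Lambda(\hat\Sigma)\ge\Lambda(\Sigma_1)$,

$$\tfrac n2\rho(\hat\Sigma)\le\log\sum_{\Sigma\in\mathcal G}e^{n\rho(\Sigma)/2}\sqrt{\Lambda(\Sigma)}-\tfrac12\log\Lambda(\Sigma_1).$$

Taking expectations, and using Jensen's inequality and (2), we get

$$\tfrac n2\,\mathbf E\rho(\hat\Sigma)\le\log2+C_1\kappa+Cn\delta^2\le C\kappa.$$

The result follows from $H^2\le\rho$. ∴

Let $\mathcal U(k,d)$ be the union of the models of all MAGs of dimension at most $d$ on $k$ given vertices.

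**Theorem 2:** Let $k\le d\le k(k+1)/2$.

(a) If $M$ has $k$ vertices, dimension $d$ and depth $h$, then
$$R_n(M)\le C\,\frac dn\log\big(2+\min\{h,k^2/d\}\big).$$

(b) $R_n(\mathcal U(k,d))\le C\,\dfrac dn\log(2+k^2/d)$.

Proof. Part (a) follows from Lemmas 4 and 6. For (b), there are fewer than $2k^2$ possible edges, counting kind and direction. So there are at most $(2ek^2/d)^d$ mixed graphs with at most $d$ edges. Apply Lemma 6 with the second type in Lemma 4. ∴

By Theorems 1 and 2, every MAG of depth zero, and in particular every DAG, has minimax risk of order exactly $\min\{1,d/n\}$.

## 5) Products of Sparse Orthogonal Matrices

Fix integers $q\ge1$, $b\ge2$ and $J\ge1$, and put $r=2^q$ and $m=Jrb$. The reader may keep in mind the case $b=2$, $J=1$. Divide the coordinates of $\mathbb R^m$ into **cells** of size $b$, labelled $(j,x)$ with $1\le j\le J$ and $x\in\{0,1\}^q$.

At step $t=1,\dots,r$, two cells are **paired** if they have the same $j$ and their strings differ exactly in bit $t$ (mod $q$). This is the butterfly pattern of the fast Fourier transform, repeated cyclically. Let $F_t$ be the orthogonal matrix that acts on each pair of cells by

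$$(y,y')\mapsto(y+y',\,y-y')/\sqrt2.$$

Write $i\sim_t i'$ if coordinates $i$ and $i'$ lie in the same cell, or in cells paired at step $t$.

Let $\theta=(O_1,\dots,O_r)$, where each $O_t$ is a direct sum of $b\times b$ orthogonal matrices, one for each cell. Define

$$B_t=O_tF_t,\qquad U_t=B_t\cdots B_1 .$$

For every $\theta$, the matrix $B_t$ is supported on the relation $\sim_t$, which allows $2b$ entries in each row and column. Let $T(\theta)$ be the $rm\times m$ matrix obtained by stacking $U_1,\dots,U_r$ and dividing by $\sqrt{rm}$. Then $\|T(\theta)\|=1$.

Although $\theta$ has only of order $rmb$ parameters, we will find $\exp(c\,rmb\log r)$ values of $T(\theta)$ that are a constant distance apart. The idea is to try to track $U_t$ from noisy observations of $U_1,\dots,U_t$. A parameter introduced $\ell$ steps ago has influenced only about $\ell$ observations, so it contributes an error proportional to $1/\ell$. The contributions of different steps are nearly orthogonal, and they add up to a harmonic sum.

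In the rest of this section, the $b\times b$ components of $\theta$ are independent and Haar distributed on the orthogonal group.

Let $A_1,\dots,A_\nu$ be the matrices $(e_ie_{i'}^T-e_{i'}e_i^T)/\sqrt2$, for $i<i'$ in a common cell. They are orthonormal, and

$$\nu=m(b-1)/2,\qquad \sum_\alpha A_\alpha^2=-(\nu/m)I. \tag{3}$$

Put

$$N_{s\alpha}=U_s^TA_\alpha U_s,\qquad \omega_{ss'}=\mathbf E\sum_{\alpha,\alpha'}\langle N_{s\alpha},N_{s'\alpha'}\rangle^2.$$

**Lemma 7:** For each $s$, $\omega_{ss}=\nu$ and $\sum_{s'>s}\omega_{ss'}\le3\nu$.

Proof. The first claim is orthonormality. For the second, fix $\alpha$, and let $s'=s+\ell$ and $V=B_{s'}\cdots B_{s+1}$. Then $\langle N_{s\alpha},N_{s'\alpha'}\rangle=\langle VA_\alpha V^T,A_{\alpha'}\rangle$. Because $VA_\alpha V^T$ is antisymmetric,

$$\sum_{\alpha'}\langle N_{s\alpha},N_{s'\alpha'}\rangle^2=\sum_x\|(VA_\alpha V^T)_{xx}\|^2. \tag{4}$$

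Here subscripts denote $b\times b$ submatrices, and $x$ ranges over the $r$ cells that share the label $j$ of the cell of $A_\alpha$.

Suppose $\ell\le q$. The $\ell$ steps use distinct bits, so there is at most one route from one cell to another. Exactly $2^\ell$ cells can be reached from a given cell, and each corresponding submatrix of $V$ is $2^{-\ell/2}$ times an orthogonal matrix. Thus (4) equals $2^\ell\cdot4^{-\ell}=2^{-\ell}$.

Suppose $\ell>q$. Write $V=V'OV''$, where $V'$ is the product of the last $q$ steps and $O=O_{s'-q}$. These three factors are independent, and we condition on $V'$ and $V''$. As above, $V'_{xy}=r^{-1/2}Q_{xy}$ with $Q_{xy}$ orthogonal. The matrix $\Gamma=V''A_\alpha V''^T$ is antisymmetric and has norm 1. Writing $O_{(y)}$ for the component of $O$ on cell $y$, we have

$$(VA_\alpha V^T)_{xx}=\frac1r\sum_{y,y'}Q_{xy}O_{(y)}\Gamma_{yy'}O_{(y')}^TQ_{xy'}^T .$$

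Group the terms by the unordered pair $\{y,y'\}$. We claim that distinct groups have expected inner product zero.

- If either group has $y\ne y'$, some cell occurs an odd number of times among the four indices. Changing the sign of its component of $O$ preserves the distribution and reverses the inner product.
- Otherwise the two groups are independent. Each has mean zero, since $\mathbf E\,O_{(y)}\Gamma_{yy}O_{(y)}^T=(\operatorname{tr}\Gamma_{yy}/b)I=0$.

Each group has at most two terms. Therefore $\mathbf E\|(VA_\alpha V^T)_{xx}\|^2\le2\|\Gamma\|^2/r^2$, and the expectation of (4) is at most $2/r$.

Summing over $\alpha$ and $\ell<r$ gives at most $\nu\big(\sum_{\ell\ge1}2^{-\ell}+2\big)=3\nu$. ∴

Let $\sigma_t=1+\frac12+\dots+\frac1t$ and $\lambda=\nu\sigma_r/(28m)$. Consider the auxiliary observations

$$W_t=\sqrt\lambda\,U_t+\Xi_t,\qquad t=1,\dots,r,$$

where the entries of the matrices $\Xi_t$ are standard normal, independent of each other and of $\theta$. Let $\hat U_t=\mathbf E[U_t\mid W_1,\dots,W_t]$. The next proof adapts the integration by parts behind the van Trees inequality (Gill and Levit 1995).

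**Lemma 8:** If $r/2\le t\le r$, then $\mathbf E\|\hat U_t-U_t\|^2\ge m/2$.

Proof. Write $\mathbf E\|\hat U_t-U_t\|^2=\mu m$. For $s\le t$, let $\partial_{s\alpha}$ denote differentiation at $\tau=0$ along the flow $O_s\mapsto e^{\tau A_\alpha}O_s$. This flow preserves the distribution of $\theta$. It fixes $U_v$ for $v<s$, and sends $U_v$ to $U_ve^{\tau N_{s\alpha}}$ for $v\ge s$.

If $f_\theta$ is the density of $(W_1,\dots,W_t)$ given $\theta$, the corresponding score is

$$S_{s\alpha}=\partial_{s\alpha}\log f_\theta=\sqrt\lambda\sum_{v=s}^t\langle\Xi_v,U_vN_{s\alpha}\rangle .$$

Put $w_s=1/(t-s+1)$, so that $\sum_{s\le t}w_s=\sigma_t$. Since each $U_v$ is orthogonal,

$$\mathbf E[S_{s\alpha}S_{s'\alpha'}\mid\theta]=\lambda\,\langle N_{s\alpha},N_{s'\alpha'}\rangle\big/w_{\max(s,s')}. \tag{5}$$

Hold the observations fixed, so that $\hat U_t$ is a constant. By invariance of Haar measure, the derivative $\partial_{s\alpha}$ of $\langle\hat U_t-U_t,\partial_{s\alpha}U_t\rangle f_\theta$ integrates to zero over $\theta$. Expanding the derivative and integrating over the observations gives

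$$\mathbf E\langle\hat U_t-U_t,\ S_{s\alpha}U_tN_{s\alpha}\rangle=1-\mathbf E\langle\hat U_t-U_t,\ U_tN_{s\alpha}^2\rangle .$$

Because $\hat U_t$ is a conditional expectation, $\mathbf E\langle\hat U_t-U_t,U_t\rangle=-\mu m$. By (3), the right side therefore sums over $\alpha$ to $\nu(1-\mu)$. So the matrix

$$\Delta=\sum_{s\le t}\sum_\alpha w_sS_{s\alpha}U_tN_{s\alpha}$$

satisfies

$$\mathbf E\langle\hat U_t-U_t,\Delta\rangle=\nu\sigma_t(1-\mu). \tag{6}$$

On the other hand, (5) and Lemma 7 give

$$\mathbf E\|\Delta\|^2=\lambda\sum_{s,s'\le t}w_{\min(s,s')}\,\omega_{ss'}\le7\lambda\nu\sigma_t. \tag{7}$$

Apply the Cauchy–Schwarz inequality to (6), and use (7) and $\sigma_t\ge\sigma_r/2$:

$$(1-\mu)^2\le\frac{7\lambda m}{\nu\sigma_t}\,\mu\le\frac\mu2 .$$

This forces $\mu\ge1/2$. ∴

We now need the following result of Guo *et al.* (2005). If $U$ is a bounded random vector and $\Xi$ is an independent standard normal vector, then the mutual information between $U$ and $\sqrt\lambda U+\Xi$ equals $\frac12\int_0^\lambda \mathrm{mmse}(\gamma)\,d\gamma$. Here

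$$\mathrm{mmse}(\gamma)=\mathbf E\big\|U-\mathbf E[U\mid\sqrt\gamma U+\Xi]\big\|^2,$$

which is non-increasing in $\gamma$.

**Lemma 9:** There is a finite set $\Theta$ of values of $\theta$ such that $\log|\Theta|\ge c\,rmb\log r$, and $\|T(\theta)-T(\theta')\|\ge1/3$ for all distinct $\theta,\theta'\in\Theta$.

Proof. Let $W=(W_1,\dots,W_r)$, and write $\mathcal I$ for mutual information. Apply the result just quoted conditionally on $W_1,\dots,W_{t-1}$. By the chain rule and Lemma 8,

$$\mathcal I(\theta;W)=\sum_t\mathcal I(U_t;W_t\mid W_1,\dots,W_{t-1})\ge\frac\lambda2\sum_t\mathbf E\|\hat U_t-U_t\|^2\ge\frac{\lambda rm}8 .$$

Let $\Theta$ be a maximal set with the stated separation. It is finite by compactness. Let $\theta^*\in\Theta$ minimize $\|T(\theta)-T(\theta^*)\|$, so that this distance is less than $1/3$.

The information $\mathcal I(\theta;W\mid\theta^*)$ is at most the expected divergence of the law of $W$ with parameter $\theta$ from its law with parameter $\theta^*$. Hence

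$$\mathcal I(\theta;W)\le\log|\Theta|+\frac{\lambda rm}2\,\mathbf E\|T(\theta)-T(\theta^*)\|^2\le\log|\Theta|+\frac{\lambda rm}{18}.$$

Thus $\log|\Theta|\ge\lambda rm/15=r\nu\sigma_r/420$. Finally, $\nu\ge mb/4$ and $\sigma_r\ge\log r$. ∴

## 6) A MAG That Attains the Upper Bound

A layered DAG with coefficient matrices $B_1,\dots,B_r$ also computes the products $U_t$. But it exposes each $B_t$ to a regression of one layer on the previous one, and this makes it easy to estimate. We need a graph in which the products are visible while the individual factors are masked. We do this by carrying each signal as the difference of two vertices that share a large error term.

Let $M(q,b,J)$ have vertices $X_i$, $Y_{ti}$ and $Z_{ti}$, for $1\le i\le m$ and $1\le t\le r$. We call $t$ the **layer** of $Y_{ti}$ and $Z_{ti}$, and put the $X_i$ in layer 0. The edges are:

- $X_{i'}\to Y_{1i}$ whenever $i\sim_1i'$;
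- $Y_{t-1,i'}\to Y_{ti}$, $\ Z_{t-1,i'}\to Y_{ti}$ and $Z_{t-1,i'}\leftrightarrow Z_{ti}$ whenever $t\ge2$ and $i\sim_ti'$;
- $Y_{ti}\leftrightarrow Z_{ti}$ for all $t$ and $i$.

**Lemma 10:** $M(q,b,J)$ is a MAG. It has $m(2r+1)$ vertices, at most $6b+1$ edges at each vertex, and depth at most $r$.

Proof. The counts follow from the definition. Each directed edge raises the layer by one, so there is no directed cycle and no directed path with more than $r$ edges. A double-headed edge joins either two vertices in the same layer, or two $Z$-vertices, which have no parents. There are no undirected edges. Hence the graph is ancestral.

Suppose an inducing path joins non-adjacent vertices $v$ and $v'$, and let $z$ be the neighbor of $v$ on the path. The edge between them has an arrowhead at $z$, so $z$ is not an ancestor of $v$. It is therefore a proper ancestor of $v'$. Thus $v'$ has a parent, and by symmetry so does $v$. Both are then $Y$-vertices.

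We may suppose that the layer of $v$ is at least that of $v'$. Every edge from a $Y$-vertex with an arrowhead at its other end leads to the same layer or the next. So the layer of $z$ is at least that of $v'$, and $z$ cannot be a proper ancestor of $v'$. This is a contradiction. ∴

**Lemma 11:** Let $\Theta$ be as in Lemma 9. For every $0<\varepsilon\le1$, the model of $M(q,b,J)$ contains distributions $P_\theta$, $\theta\in\Theta$, any two of which satisfy $H^2\ge\varepsilon^2/80$ and $\mathrm{KL}\le6\varepsilon^2$.

Proof. Put $a=\varepsilon/\sqrt{rm}$. Let $X,\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_r$ be independent standard normal vectors in $\mathbb R^m$. Define $P_\theta$ by

$$
\begin{aligned}
Y_1&=aB_1X+\eta_1/a, & Z_1&=\eta_1/a-\xi_1,\\
Y_t&=B_t(Y_{t-1}-Z_{t-1})+\eta_t/a,\qquad & Z_t&=\eta_t/a-\xi_t+B_t\xi_{t-1}\qquad(t\ge2).
\end{aligned}
$$

We first check that this is a linear parameterization of the graph. The coefficients are supported on the directed edges. The error vectors are $X$, the $\eta_t/a$, and the $Z_t$ themselves. They are an invertible linear function of $(X,\xi,\eta)$, so their joint covariance matrix is positive definite.

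Since $B_tB_t^T=I$, each error vector has a diagonal covariance matrix. The only non-zero covariances between different error vectors are

$$\operatorname{cov}(\eta_t/a,\,Z_t)=a^{-2}I,\qquad \operatorname{cov}(Z_t,Z_{t-1})=-B_t .$$

These are supported on the double-headed edges, as required.

Now let $G_t=Y_t-Z_t$. Induction on $t$ gives $G_t=aU_tX+\xi_t$, so the stacked vector $G=(G_1,\dots,G_r)$ satisfies

$$G=\varepsilon\,T(\theta)X+\xi. \tag{8}$$

The map from $(X,Y,Z)$ to $(X,G,Y)$ is invertible and does not involve $\theta$. Given $(X,G)$, the $Y_t$ are independent and normal, with means $B_tG_{t-1}$ and covariance $a^{-2}I$, where we set $G_0=aX$.

Use primes for quantities belonging to $\theta'$. The operator norm of $B_t-B_t'$ is at most 2, and $\mathbf E\|G_{t-1}\|^2\le2m$. The chain rule gives

$$\mathrm{KL}(P_\theta,P_{\theta'})=\frac{\varepsilon^2}2\|T-T'\|^2+\frac{a^2}2\sum_t\mathbf E\|(B_t-B_t')G_{t-1}\|^2\le2\varepsilon^2+4a^2rm=6\varepsilon^2 .$$

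Marginalizing to $(X,G)$ cannot increase $H$. By (8),

$$1-H^2\le\mathbf E\,e^{-\varepsilon^2\|(T-T')X\|^2/8}=\det\Big(I+\frac{\varepsilon^2}4(T-T')^T(T-T')\Big)^{-1/2}\le\Big(1+\frac{\varepsilon^2}{36}\Big)^{-1/2}.$$

For $\varepsilon\le1$ the last expression is at most $1-\varepsilon^2/80$. ∴

**Theorem 3:** Let $2k\le d\le k(k+1)/2$ and $h\ge0$ be integers. There is a MAG $M$ with $k$ vertices, dimension at most $d$ and depth at most $h$ such that, for every $n$,

$$R_n(M)\ge c\min\Big\{1,\ \frac dn\log\big(2+\min\{h,k^2/d\}\big)\Big\}.$$

If $d=2k$, then $M$ can be chosen with at most 13 edges at each vertex.

Proof. Let $x=\min\{h,k^2/d\}$, and let $x_0\ge84$ be a large absolute constant. If $x<x_0$, apply Theorem 1 to an undirected graph with $d-k$ edges, taking a cycle when $d=2k$.

Suppose $x\ge x_0$. Let $r=2^q$ be the largest power of two with $21r^2\le x$. Then $2\le r\le h$ and $\log r\ge c\log(2+x)$. Put

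$$b=\lfloor d/k\rfloor,\qquad J=\lfloor k/(21r^2b)\rfloor .$$

We have $b\ge2$, and $J\ge1$ because $21r^2b\le(k^2/d)(d/k)=k$.

By Lemma 10, $M(q,b,J)$ has at most $3Jr^2b\le k/7$ vertices, each on at most $7b$ edges. It therefore has at most $bk/2\le d/2$ edges. Form $M$ by adding isolated vertices until there are $k$, and give these vertices independent standard normal distributions. The dimension of $M$ is at most $k+d/2\le d$, and its depth is at most $h$. If $d=2k$, then $6b+1=13$.

Finally, $rmb=Jr^2b^2\ge kb/42\ge d/84$. Lemma 9 gives $\log|\Theta|\ge cd\log(2+x)$, which exceeds $\log4$ if $x_0$ is large enough. The theorem follows from Lemmas 11 and 2. ∴

Theorems 2(a) and 3 give the rate stated in the introduction. Taking $h=k$ in Theorem 3 and comparing with Theorem 2(b) gives the following.

**Corollary 1:** If $2k\le d\le k(k+1)/2$, there is a single MAG $M$ with $k$ vertices and dimension at most $d$ such that, for every $n$,

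$$c\,R_n(\mathcal U(k,d))\le R_n(M)\le R_n(\mathcal U(k,d)).$$

## 7) Dimension and Scoring

Theorem 3 applies to every estimator, including maximum likelihood in the correct graph. So no method of scoring and fitting MAGs can guarantee a risk of at most an absolute constant times (dimension of the true MAG)$/n$. This holds even if the method always selects the true MAG.

There is no conflict with the large-sample justification of BIC, which keeps the true distribution fixed as $n$ grows. Our distributions depend on $n$ through $\varepsilon$, and we can bound how ill-conditioned they become. In Lemma 11, the linear map from $(X,\xi,\eta/a)$ to $(X,Y,Z)$ and its inverse have operator norms bounded by an absolute constant. This follows from (8) and $Y_t=B_tG_{t-1}+\eta_t/a$. The condition number of $P_\theta$ is therefore at most $C/a^2$, which is at most $C(k+n)$ for the $\varepsilon$ chosen in Lemma 2.

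Assuming faithfulness does not remove the lower bound. Every MAG has a faithful Gaussian distribution (Richardson and Spirtes 2002, Theorem 7.5). Hence each conditional covariance that the graph does not force to vanish is a non-zero rational function of the parameters, and the faithful distributions are dense in $\mathcal N(M)$. The finitely many distributions used in the proof can thus be replaced by faithful ones, changing only the constants.

We have not determined the risk of each individual MAG of large depth, or the worst-case risk when the condition number is bounded by a constant. Nor do we claim that the estimator of Lemma 6 can be computed efficiently.

## 8) Example: Three Models for One Recursion

Take $b=2$, $J=1$ and $r$ large, so that $m=2r$, and let $k=m(2r+1)$. Each of the following models is built from the recursion $U_t=B_tU_{t-1}$. Each has $k$ vertices, bounded degree, and a number of parameters of order $k$.

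### a) A DAG

Consider the DAG of the equations

$$L_1=aB_1X+\zeta_1,\qquad L_t=B_tL_{t-1}+\zeta_t\quad(t\ge2),\qquad G_t=L_t+\xi_t,$$

with independent errors. If all variables are observed, Theorems 1 and 2 show that the minimax risk of its model is of order $\min\{1,k/n\}$.

### b) The Same DAG with Latent Variables

Now let the $L_t$ be latent. As the variances of the $\zeta_t$ tend to zero, the distribution of $(X,G)$ tends to that in (8). The proof of Lemma 11 shows that both of its bounds hold for this marginal distribution. By continuity and Lemmas 9 and 2, the risk is at least $c\min\{1,k\log k/n\}$. The marginal distribution is thus harder to estimate from marginal data than the whole distribution is from complete data.

### c) The MAG

The graph $M(q,2,1)$ has no latent variables. Its parameters are identified, and its model is a curved exponential family. Nevertheless, by Lemmas 9, 11 and 2 and Theorem 2, its risk is of order $\min\{1,k\log k/n\}$. It has the regularity of the model in (a), but it incurs the same logarithmic lower bound as the model in (b).

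## 9) References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. IEEE Transactions on Information Theory, 37, 1034–1054.

Bhattacharyya, A., Choo, D., Gajjala, R., Gayen, S. and Wang, Y. (2022). Learning sparse fixed-structure Gaussian Bayesian networks. Proc. AISTATS. arXiv:2107.10450.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 65, 181–237.

Dasgupta, S. (1997). The sample complexity of learning fixed-structure Bayesian networks. Machine Learning, 29, 165–180.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. Electronic Journal of Statistics, 14. arXiv:1806.06887.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1, 59–79.

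Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 51, 1261–1282.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1, 38–53.

Maass, W. (1994). Neural nets with superlinear VC-dimension. Neural Computation, 6, 877–884.

Plan, Y. and Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. Discrete and Computational Geometry, 51, 438–461.

Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962–1030.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society, 133, 167–178.

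Yu, B. (1997). Assouad, Fano, and Le Cam. In Festschrift for Lucien Le Cam, 423–435. Springer, New York.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
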